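# A Short Proof of the Convergence Rates of Mehrotra's Predictor-Corrector Method at a Nondegenerate Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Tapia, Zhang, Saltzman and Weiser identified Mehrotra's predictor-corrector method for linear programming with a composite Newton method and gave its rate of convergence. Their theorem concerns iterates that converge to a strictly complementary solution whose primal part is a nondegenerate vertex. Let $g$ be the complementarity gap, $\sigma$ the centering parameter, and $\tau$ the fraction of the distance to the boundary that a step may cover. The rate is Q-quadratic if $\sigma$ and $1-\tau$ are $O(g)$. It is Q-cubic if $\sigma=O(g^2)$ and full steps are eventually taken. We give a short, self-contained proof. Adding the complementarity equations of the predictor and the corrector gives one identity, which controls both the error and the steplength. The proof needs no feasible starting point. It also shows, under the same assumptions on the limit, that the rate is Q-cubic with positive iterates if $\sigma$ and $1-\tau$ are $O(g^2)$.

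## 1 Introduction

Subsection 1.1 fixes the problem and the steplength rule, and Subsections 1.2 and 1.3 describe the two algorithms. Section 2 gives the brief argument for their equivalence. Section 3 contains our proof of the convergence theorem of Tapia, Zhang, Saltzman and Weiser (1991), which is Theorem 3.1 both there and here. Section 4 comments on its scope.

The original proof expands the composite Newton map about the solution. It then borrows a steplength expansion that Zhang, Tapia and Dennis (1992) derived for the method without a corrector, and refers to their paper for the remaining details. The shortest alternative that we can assemble from the literature still has two separate analyses. One is the classical error analysis of a Newton step followed by a simplified Newton step; see Traub (1964) and Ortega and Rheinboldt (1970). The other is a componentwise analysis of the steplength, as in Yamashita and Yabe (1996) and El-Bakry, Tapia, Tsuchiya and Zhang (1996), which must be extended to cover the corrector. We replace both by the identity (3.5). Apart from linear algebra, the proof uses only the continuity of matrix inversion.

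Related rates are known for other algorithms. Winternitz, Nicholls, Tits and O'Leary (2012) proved local quadratic convergence of a constraint-reduced variant of Mehrotra's method. Wright and Zhang (1996) and Stoer, Wechs and Mizuno (1998) obtained orders above two for other interior-point methods for linear complementarity problems. Heeman and Forsgren (2025) studied higher-order extrapolation in nonlinear programming. None of these results is used below.

### 1.1 The Interior-Point Framework

Let $A\in\mathbb R^{m\times n}$ have rank $m<n$. The linear program is

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge 0. \tag{1.1}$$

Products, powers and quotients of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the maximum norm. With $z=(x,y,\lambda)$, the optimality conditions are

$$F(z)\equiv(Ax-b,\;A^T\lambda+y-c,\;xy)=0,\qquad (x,y)\ge0. \tag{1.2}$$

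We write $d=(d_x,d_y,d_\lambda)$ for a direction, and put $\hat e=(0,0,e)$.

Given $(x,y)>0$, a step $\Delta z$ and $\tau\in(0,1)$, the *damped steplength* is

$$\alpha=\max\{t\in[0,1]:\ (x,y)+t(\Delta x,\Delta y)\ge(1-\tau)(x,y)\}. \tag{1.3}$$

This is the usual ratio test, in which only decreasing variables restrict the step. It keeps $(x,y)$ positive. If $\alpha<1$, then some variable is *blocking*: the step reduces it by exactly $\tau$ times its value.

### 1.2 The Predictor-Corrector Interior-Point Method

The method of Mehrotra (1992) solves two systems with the same matrix.

**Algorithm 1 (Predictor-Corrector Interior-Point Method)**

Start from $z_0$ with $(x_0,y_0)>0$. At $z=z_k$:

1. Compute the predictor $p$ from $F'(z)p=-F(z)$.
2. Choose $\mu_k$, which may depend on $z$ and $p$. Compute the corrector $q$ from $F'(z)q=\mu_k\hat e-(0,0,p_xp_y)$.
3. Put $\Delta z=p+q$, choose $\tau_k\in(0,1)$, and obtain $\alpha_k$ from (1.3).
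4. Put $z_{k+1}=z+\alpha_k\Delta z$.

The *full-step modification* takes $\alpha_k=1$ for all large $k$. Its iterates may have negative components.

### 1.3 The Composite Newton Interior-Point Method

A level-1 composite Newton iteration takes a Newton step, evaluates $F$ at the resulting point, and corrects with the old Jacobian. Its interior-point form is as follows.

**Algorithm 2 (Level-1 Composite Newton Interior-Point Method)**

Proceed as in Algorithm 1, but compute $q$ from $F'(z)q=\mu_k\hat e-F(z+p)$.

## 2 Predictor-Corrector as Composite Newton

For completeness we include the equivalence theorem of Tapia, Zhang, Saltzman and Weiser (1991). The argument is theirs, in condensed form.

**Theorem 2.1** *From the same iterate and with the same parameters, Algorithms 1 and 2 produce the same next iterate.*

**Proof.** The only nonlinear term of $F$ is $xy$, so

$$F(z+p)=F(z)+F'(z)p+(0,0,p_xp_y)=(0,0,p_xp_y).$$

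The two corrector systems therefore coincide. □

## 3 Cubic Convergence

Let $z_*$ be a solution of (1.2), and let $B=\{i:[x_*]_i>0\}$. We assume

(i) strict complementarity: $x_*+y_*>0$;

(ii) $x_*$ is a nondegenerate vertex: the columns of $A$ indexed by $B$ form a nonsingular $m\times m$ matrix $A_B$.

Consider one iteration of Algorithm 1, from $z$ to $z_+$, and put $\varepsilon=\|z-z_*\|$. Suppose that $|\mu|\le K\varepsilon^2$ for a fixed $K$. The $O(\cdot)$ estimates in this derivation hold for all sufficiently small $\varepsilon$, with constants depending only on the problem, $z_*$ and $K$.

**Small and large variables.** By (i), exactly one member of each pair $(x_i,y_i)$ vanishes at $z_*$. Call it $u_i$ and call the other $v_i$. Thus $(u_i,v_i)=(y_i,x_i)$ for $i\in B$, and $(u_i,v_i)=(x_i,y_i)$ otherwise. Relabel the components of directions in the same way. Then $u_*=0$, $v_*>0$, $xy=uv$, and

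$$F'(z)d=(Ad_x,\;A^Td_\lambda+d_y,\;vd_u+ud_v). \tag{3.1}$$

If $F'(z_*)d=0$, then $d_u=0$, so $d_x$ vanishes off $B$ and $d_y$ vanishes on $B$. The first two blocks give $A_B[d_x]_B=0$ and $A_B^Td_\lambda=0$. By (ii), $d_x=0$ and $d_\lambda=0$, whence $d_y=0$. So $F'(z_*)$ is nonsingular.

Consequently $F'(z)^{-1}$ and $e/v$ are bounded near $z_*$. Since $F(z)=O(\varepsilon)$, Steps 1 and 2 of the algorithm give

$$p=O(\varepsilon),\qquad q=O(\varepsilon^2). \tag{3.2}$$

**The identity.** The third blocks of the predictor and corrector systems are

$$v(u+p_u)=-up_v, \tag{3.3}$$

$$vq_u=\mu e-uq_v-p_up_v. \tag{3.4}$$

Their sum is $v(u+\Delta u)=\mu e-uq_v-(u+p_u)p_v$. Substituting for $u+p_u$ from (3.3) and dividing by $v$, we obtain

$$\boxed{\;u+\Delta u=uw+\frac{\mu e}{v},\qquad w=\Big(\frac{p_v}{v}\Big)^2-\frac{q_v}{v}.\;} \tag{3.5}$$

By (3.2), $w=O(\varepsilon^2)$. We have not divided by $u$, so its components may have any sign.

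**The error.** By the first two blocks of the two systems, $z+\Delta z$ satisfies the linear equations in (1.2). So does $z_*$. Hence (3.1) gives

$$F'(z_*)(z+\Delta z-z_*)=(0,\;0,\;v_*(u+\Delta u)).$$

By (3.5) and $\|u\|\le\varepsilon$, the right side is $O(\varepsilon^3+|\mu|)$, and therefore so is $z+\Delta z-z_*$. Since $z_+=(1-\alpha)z+\alpha(z+\Delta z)$, for every $\alpha\in[0,1]$ we have

$$\|z_+-z_*\|\le(1-\alpha)\varepsilon+O(\varepsilon^3+|\mu|). \tag{3.6}$$

**The steplength.** Now let $(x,y)>0$, $\mu\ge0$ and $\tau\ge\frac12$, and let $\alpha$ be given by (1.3). Suppose that $\alpha<1$. No component of $v$ is blocking, because $\Delta v=O(\varepsilon)$ while $\tau v$ is bounded away from zero. So some $u_i$ is blocking, and (3.5) with $\mu\ge 0$ gives

$$\tau u_i=-\alpha\,\Delta u_i\le\alpha(1-w_i)u_i\le(\alpha+\|w\|)u_i .$$

Cancelling $u_i>0$ leaves

$$1-\alpha\le1-\tau+O(\varepsilon^2), \tag{3.7}$$

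which also holds trivially when $\alpha=1$.

The rates follow at once from (3.6) and (3.7).

**Theorem 3.1** *Let $z_*$ be a solution of (1.2) satisfying* (i) *and* (ii). *Let $\{z_k\}$ be generated by Algorithm 1, or in part* (b) *by its full-step modification, with $\mu_k=\sigma_kg_k/n$ and $g_k=x_k^Ty_k$. Assume also that*

(iii) *$z_k\to z_*$.*

*Put $\varepsilon_k=\|z_k-z_*\|$, and let $c_1,c_2>0$.*

(a) *If $0\le\sigma_k\le c_1g_k$ and $0<1-\tau_k\le c_2g_k$ for large $k$, then the convergence is Q-quadratic: $\varepsilon_{k+1}=O(\varepsilon_k^2)$.*

(b) *If $0\le\sigma_k\le c_1g_k^2$ and $\alpha_k=1$ for large $k$, then the convergence is Q-cubic: $\varepsilon_{k+1}=O(\varepsilon_k^3)$.*

(c) *If $0\le\sigma_k\le c_1g_k^2$ and $0<1-\tau_k\le c_2g_k^2$ for large $k$, then the convergence is Q-cubic, and $(x_k,y_k)>0$ for every $k$.*

**Proof.** We have $g_k=u_k^Tv_k=O(\varepsilon_k)$. Thus $\mu_k=O(\varepsilon_k^2)$ in (a) and $\mu_k=O(\varepsilon_k^3)$ in (b) and (c), so (3.6) applies for large $k$.

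In (a) and (c) the rule (1.3) keeps $(x_k,y_k)$ positive. Also $\mu_k\ge0$ for large $k$ and $\tau_k\to1$, so (3.7) applies. Hence $1-\alpha_k$ is $O(\varepsilon_k)$ in (a), zero in (b), and $O(\varepsilon_k^2)$ in (c). Inserting these bounds in (3.6) proves all three parts. □

Parts (a) and (b) contain the whole of Theorem 3.1 of Tapia, Zhang, Saltzman and Weiser (1991). Their statement also assumes that $z_0$ is strictly feasible and imposes bounds $\sigma_k\le\bar\sigma<1$ and, in (a), $\tau_k\ge\bar\tau>0$. We did not need these assumptions.

Several ingredients of the proof are old. The nonsingularity of $F'(z_*)$ is classical; see Fiacco and McCormick (1968). Relation (3.3) underlies the Tapia indicators studied by El-Bakry, Tapia and Zhang (1994). Bounding the steplength through the complementarity equations is the technique of Yamashita and Yabe (1996) and El-Bakry, Tapia, Tsuchiya and Zhang (1996). What we add is the identity (3.5) and its use for both estimates. We have not found it, or part (c), in earlier work.

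The factor $u$ in (3.5) also supplies a step missing from the original argument. There the steplength expansion is transferred to the predictor-corrector method on the ground that the corrector changes the right side by $O(\varepsilon^2)$. But the ratio test divides by individual variables, which can be much smaller than $\varepsilon^2$, so a bound in norm does not control it. Identity (3.5) gives the componentwise bound that is needed.

## 4 Concluding Remarks

The 1991 report maintains that damping leaves a first-order term in $1-\alpha_k$, and that cubic convergence requires allowing negative iterates. Estimate (3.7) and Theorem 3.1(c) show that, under (i)–(iii), this is not so. The reason can be seen by comparing (3.3) with (3.5). Apart from centering, the predictor multiplies each small variable by $-[p_v/v]_i$, which is $O(\varepsilon)$ and may be negative. With the corrector included, the multiplier is $w_i=O(\varepsilon^2)$. Any overshoot of the boundary is then of second order relative to the variable, and damping it does not affect a cubic rate.

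Like the original theorem, our result is local and assumes a nondegenerate, strictly complementary solution. It makes no claim about degenerate problems or about convergence from remote starting points.
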